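# When Can a Linear Classifier Overfit Benignly? A Sharp Threshold in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which problems *some* learning rule can return a linear classifier that fits every noisy training label and still has vanishing error on clean labels. The data come from two Gaussian clusters with opposite means and an arbitrary common covariance. Each of the $n$ training labels is flipped with probability $\eta\in(0,1/2)$.

We bound the best accuracy of an interpolating classifier in the span of the data from both sides, and the bounds meet at a sharp threshold. The upper bound extends to every rule that does not know the orientation of the problem. The lower bound is attained by a rule whose only tuning parameter is the target accuracy.

A covariance tail of high effective rank turns out to be necessary for every rule. The remaining condition from regression, that there are only $o(n)$ spikes, is not necessary. For a large mean, the number of spikes may be any fraction of $n$ below an explicit constant $1-h(\eta)>1/2$, and no fraction above it. The minimum norm interpolator and the maximum margin classifier fail at every positive fraction. For weaker signals the threshold ranges between $h(\eta)$ and $1-h(\eta)$, and moving the clusters apart can make benign overfitting impossible.

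## 1 Introduction

In linear regression, the minimum norm interpolator (MNI) absorbs noise harmlessly when the covariance consists of $o(n)$ large directions and a tail of high effective rank (Bartlett et al., 2020). Tsigler, Chamon, Frei and Bartlett (2025) showed that the same structure suffices for classifying a noisy mixture with a large mean. They left open whether it is necessary, and whether the two tasks are alike or fundamentally different.

Analyzing one estimator cannot settle these questions, because many linear classifiers fit the same labels. We answer both for Gaussian data by optimizing over all of them.

### 1.1 Binary classification problem setting

The rows $x_i^\top$ of the data matrix are given by
$$X=y\mu^\top+Q,\qquad Q=Z\Sigma^{1/2}.$$
Here $y$ is uniform on $\{\pm1\}^n$, the matrix $Z\in\mathbb R^{n\times p}$ is standard Gaussian, and $\mu\ne0$. We observe the labels $\hat y_i=s_iy_i$, where the signs $s_i$ are i.i.d. with $\mathbb P(s_i=-1)=\eta\in(0,1/2)$. The objects $y,Z,s$ are independent. We work in the eigenbasis of $\Sigma$, whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_p>0$.

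The classifier $x\mapsto\operatorname{sign}(w^\top x)$ gets a new clean label wrong with probability $\Phi(-\rho(w))$, where
$$\rho(w):=\mu^\top w/\|w\|_\Sigma .$$
We say that $w$ *interpolates* if $\hat y_ix_i^\top w>0$ for all $i$. Let $\mathcal W$ be the set of interpolators in the row span of $X$, and put $\rho^*:=\sup_{w\in\mathcal W}\rho(w)$. This set contains every interpolator produced by a kernel method, or by a gradient method started at zero with any loss.

**Definition 1.** Fix $\eta$ and a sequence of problems $(\mu_n,\Sigma_n)$. Benign overfitting is *attainable* if some sequence of learning rules has the following property. For all orthogonal matrices $O_n$, on the problems $(O_n\mu_n,O_n\Sigma_nO_n^\top)$ the output vector interpolates with probability tending to one, and its $\rho$ tends to infinity in probability.

The rules may depend on everything except the orientation. We assume $p>2n$ throughout, since otherwise every interpolator has bounded $\rho$ (see Section 2).

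### 1.2 First result: high effective rank is necessary

The condition of Tsigler et al. (2025) on the tail, in asymptotic form, is
$$n\lambda_{k+1}+\Big(n\sum_{i>k}\lambda_i^2\Big)^{1/2}=o\Big(\sum_{i>k}\lambda_i\Big).\tag{1}$$
For $G\sim\mathcal N(0,1)$ define
$$h=h(\eta):=\min_{c\in\mathbb R}\ \big[(1-\eta)\,\mathbb E(G-c)_+^2+\eta\,\mathbb E(G+c)_+^2\big]\in(0,1/2).$$
We prove that, whatever the mean, benign overfitting is attainable only if (1) holds at $k=(1-h+\varepsilon)n$ for every small $\varepsilon>0$.

### 1.3 Second result: a sharp threshold for the number of spikes

If the mean is large, condition (1) at $k=(1-h-\varepsilon)n$ is also sufficient. With $10\%$ label noise this permits about $0.74n$ spikes of arbitrary size. For a general mean, $1-h$ is replaced by an explicit function of one signal parameter. Both statements follow from finite-sample bounds on $\rho^*$ that assume no structure in $\mu$ or $\Sigma$.

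### 1.4 Comparison to the regression problem

In both tasks the noise is stored in the tail of the covariance. The difference is in the constraint. The equations $Xw=\hat y$ have exactly one solution in the row span, so in regression the noise cannot be steered away from the spikes.

In classification the training predictions may lie anywhere in an orthant. One can spend $k$ of the $n$ coefficients on cancelling the spikes and use the other $n-k$ to get the signs right. For a large mean, the second job needs $hn$ coefficients.

### 1.5 Related work

Particular interpolators have been analyzed in mixture models by Chatterji and Long (2021), Cao et al. (2021), Minsker et al. (2021), Wang and Thrampoulidis (2022), Hashimoto et al. (2025) and Tsigler et al. (2025). Montanari et al. (2019), Shamir (2022) and Zhou et al. (2022) treat the maximum margin classifier in other models. Muthukumar et al. (2021) separate classification from regression by evaluating one estimator under two test losses. Our separation comes from the training constraint instead.

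Lower bounds on the risk of all interpolators in $\mathbb R^p$ appear in Muthukumar et al. (2020), Donhauser et al. (2022) and Buna et al. (2026). That class is invariant under linear changes of variables, so it cannot reveal the role of effective rank. Chen and El Alaoui (2026) describe the error of a uniformly random interpolator when $p\asymp n$. Ranade and Sahai (2026) study optimal predictors in the span of the data in a stylized spiked model. The reflection through that span, which we use in Appendix E, also appears there.

The constant $h$ has the form of the separability thresholds of Cover (1965), Candès and Sur (2020) and Deng et al. (2022). Like the last of these works, we use the comparison inequality of Gordon (1988).

### 1.6 Structure of the paper and additional notation

Section 2 describes the geometry, Section 3 states the results and Section 4 outlines the proofs. Section 5 compares the results with earlier bounds. Full proofs are in the appendices.

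For $u,v\in\mathbb R^n$ we write
$$\langle u,v\rangle_n:=u^\top v/n,\quad \|u\|_n^2:=\langle u,u\rangle_n,\quad \bar u:=\langle u,\mathbf 1\rangle_n,\quad \operatorname{sd}(u)^2:=\|u\|_n^2-\bar u^2 .$$
We also put
$$K:=XX^\top/n,\qquad w(u):=X^\top u/n,\qquad \ell:=\frac1n\sum_{i>2n}\lambda_i .$$
The subscripts $0{:}k$ and $k{:}\infty$ select the first $k$ coordinates and the remaining ones. Constants $c,C>0$ may change from line to line and depend only on $\eta$ and a slack $\varepsilon\in(0,1/2)$. "W.h.p." means with probability at least $1-Ce^{-n/C}$, so we may always assume $n\ge C$.

## 2 Geometric picture for interpolation in the span of the data

One approximation holds for every vector in the row span, with no assumption on $\mu$ or $\Sigma$.

**Proposition 2.** W.h.p., simultaneously for all $u\in\mathbb R^n$, the vector $w=w(u)$ satisfies
$$\big\|Xw-(\mu^\top w)\,y-\ell u\big\|_n\le C\|w\|_\Sigma .$$

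Thus the training predictions of an accurate classifier have two parts. The part $(\mu^\top w)y$ carries over to new data. The part $\ell u$ does not, because it comes from the scalar product of each point with itself.

On a flipped point the second part has to outweigh the first. W.h.p. there are at least $\eta n/2$ such points, so every $w=w(u)\in\mathcal W$ satisfies
$$\mu^\top w\le C\big(\ell\|u\|_n+\|w\|_\Sigma\big).\tag{2}$$
For $p\le2n$ we have $\|Qw\|_n\le C\|w\|_\Sigma$ on all of $\mathbb R^p$, and the same reasoning gives $\rho(w)\le C$ for every interpolator.

By (2), a benign interpolator needs large coefficients with a prescribed pattern, and yet $w(u)$ must nearly vanish along the leading eigenvectors. We therefore have to decide when a random subspace meets a certain convex set. This is the source of the sharp threshold.

## 3 Main results

For $\tau>0$ define
$$N(\tau):=\sum_i\frac{\mu_i^2}{\lambda_i+\tau},\qquad V(\tau):=\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+\tau)^2},\qquad D(\tau):=\sum_i\frac{\lambda_i\mu_i^2}{(\lambda_i+\tau)^2}.$$
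These are the quantities $N_a$, $V_a$ and $n\Diamond_a^2$ of Tsigler et al. (2025), with their regularization level $\Lambda/n$ replaced by a free parameter. We omit the argument when it is $\tau$. Put
$$R(\tau):=\frac{N}{1+\sqrt D+\tau N/\ell},\qquad \sigma(\tau):=\frac{\sqrt{V+D}}{1+\tau N/\ell}.$$

Let $S$ be a sign independent of $G$, with $\mathbb P(S=-1)=\eta$. Call a square-integrable function $M$ of $(G,S)$ *admissible* if $SM\ge0$. The threshold function is
$$\kappa(\sigma):=\sup_{M\ne0\text{ admissible}}\frac{(\mathbb E\,GM)_+^2-\sigma^2(\mathbb EM)^2}{\operatorname{Var}M}.\tag{3}$$

**Lemma 3 (Relations between the main quantities).**

1. The function $\kappa$ is continuous and non-increasing, with $\kappa(0)=1-h$ and $\kappa(\infty)=h$. Also $\kappa(\sqrt\gamma)>\gamma$ for $\gamma<1/2$, and $\kappa(\sqrt\gamma)<\gamma$ for $\gamma>1/2$.
2. Every admissible $M$ has $(\mathbb EM)^2\le\operatorname{Var}(M)/\eta$. The supremum in (3) may be restricted to $\mathbb EM\ge0$. It may also be restricted to the family $S(S(G+c))_+$, $c\in\mathbb R$.
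3. We have $D\le N$ and $V(\ell)\le3$. The functions $\tau N$ and $\tau^2V$ increase with $\tau$. The function $V-\kappa(\sigma)$ is continuous, strictly decreasing in $\tau$, and takes every value in $[-1/2,1/2]$.

### 3.1 Lower bound

Let $\hat\ell$ be the smallest eigenvalue of $K$, and put $H:=K-\hat\ell I$. Subtracting $\hat\ell I$ removes the term $\ell u$ of Proposition 2, much like the diagonal deletion used in clustering (Ndaoud, 2022). Given a target $r>0$ and a list $\mathcal Y\subseteq\{\pm1\}^n$ of guesses for the clean labels, solve
$$\min_{u\in\mathbb R^n,\ y'\in\mathcal Y}\|u\|_n\quad\text{s.t.}\quad\|Hu-y'\|_n\le\frac3r,\quad\langle y',\hat y\rangle_n\ge0,\quad\hat y_i(Ku)_i\ge\frac1r\ \text{ for all }i.\tag{4}$$
The output is $\hat w:=w(\hat u)$ for a minimizer $\hat u$.

**Theorem 4 (Main lower bound).** There is $C=C(\eta,\varepsilon)$ such that the following holds. Suppose that some $\tau>0$ satisfies
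$$V(\tau)\le\kappa(\sigma(\tau))-\varepsilon,\qquad C\le r\le R(\tau)/C .$$
Then w.h.p. the program (4) with $\mathcal Y=\{\pm1\}^n$ is feasible, $\hat w\in\mathcal W$, and $\rho(\hat w)\ge r/C$.

If $\eta\le\eta_0(\varepsilon)$, for a positive $\eta_0$ that depends only on $\varepsilon$, the same holds for the list $\mathcal Y=\{\operatorname{sign}(Hu^{(j)}):1\le j\le n\}$. Here $u^{(j)}$ minimizes $\|u\|_n$ subject to $\|Hu-\hat y\|_1\le j$, and infeasible $j$ are skipped.

In the second case the rule consists of at most $2n$ convex programs.

### 3.2 Upper bound

**Theorem 5 (Main upper bound).** There is $C=C(\eta,\varepsilon)$ such that the following holds. If some $\tau>0$ satisfies
$$V(\tau)\ge\kappa(\sigma(\tau))+\varepsilon,$$
then w.h.p. $\rho^*\le C(1+R(\tau))$.

Moreover, consider any learning rule, possibly randomized, with output anywhere in $\mathbb R^p$. On some rotation of the problem, the probability that its output interpolates and has $\rho>C(1+R(\tau))$ is at most $1/2+Ce^{-n/C}$.

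Let $\tau_x$ be the solution of $V-\kappa(\sigma)=x$. The two theorems together give, w.h.p. and for every $\mu$ and $\Sigma$,
$$R(\tau_{-\varepsilon})/C\ \le\ 1+\rho^*_+\ \le\ C\big(1+R(\tau_{\varepsilon})\big).$$

### 3.3 Benign overfitting

**Corollary 6 (Criterion).** Benign overfitting is attainable if there are $\tau_n$ such that
$$\tau_n/\ell\to0,\qquad N(\tau_n)\to\infty,\qquad\limsup_n\big[V(\tau_n)-\kappa(\sigma(\tau_n))\big]<0 .$$
It is attainable only if there are $\tau_n$ that satisfy these conditions with "$\le0$" in place of "$<0$".

**Corollary 7 (Effective rank).** If benign overfitting is attainable, then (1) holds at $k=\lceil(1-h+\varepsilon)n\rceil$ for every $\varepsilon\in(0,1/2)$. Conversely, it is attainable if $N(\ell)\to\infty$ and (1) holds at $k=\lfloor(1-h-\varepsilon)n\rfloor$ for some such $\varepsilon$.

### 3.4 Regimes of the threshold

**Corollary 8 (Bi-level covariance).** Let $\Sigma=\operatorname{diag}(\lambda I_k,I_{p-k})$ with $k/n\to\gamma\in[0,1)$, $p/n\to\infty$ and $\lambda\ge p/n$. Suppose that
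$$\frac{\|\mu_{0:k}\|^2}{\lambda}\to B^2<\infty,\qquad\frac np\|\mu_{k:\infty}\|^2\to\nu\in[0,\infty],\qquad\frac np\|\mu_{k:\infty}\|^4\to\infty .$$
Then benign overfitting is attainable if
$$\gamma<\kappa\Big(\frac{\sqrt{\gamma+B^2}}{1+\nu}\Big),$$
and it is not attainable if the reverse strict inequality holds.

Lemma 3 gives the critical fraction in the extreme cases.

| Signal | Critical $\gamma$ |
|---|---|
| $\nu=\infty$ | $1-h$ |
| $\nu=0$ and $B=0$ | $1/2$ |
| $\nu<\infty$ and $B$ a large constant | close to $h$ |

Take $\nu=0$ and $h<\gamma<1/2$. Benign overfitting is attainable for $B=0$ and unattainable for large fixed $B$, although the clusters are then farther apart.

Above the threshold the obstacle can be interpolation alone. For $\nu=\infty$ and $\lambda=p/n$, the averaging classifier $w(\hat y)$ has $\mu^\top w\asymp\|\mu\|^2$ and $\|w\|_\Sigma^2\lesssim\lambda\|\mu\|^2+\operatorname{tr}(\Sigma^2)/n=o(\|\mu\|^4)$ in probability. So its error vanishes for every $\gamma$.

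The usual interpolators do not reach the threshold.

**Proposition 9.** Suppose that $V(\ell)\ge\varepsilon$. Then w.h.p. the following holds for all proper closed convex $\varphi:\mathbb R\to(-\infty,\infty]$. If the minimizer $w$ of $\sum_i\varphi(\hat y_ix_i^\top w)+\|w\|^2/2$ interpolates, then $\rho(w)\le C$.

The convex indicators of $\{1\}$ and $[1,\infty)$ give MNI and the maximum margin classifier. In Corollary 8 we have $V(\ell)\ge k/(4n)$, so both fail for every $\gamma>0$.

## 4 Proof outline

This section is informal. Multiply each point by its clean label, so that $w(u)=\bar u\mu+Q^\top u/n$.

For $\|w(u)\|_\Sigma$ to be of order $\tau\|u\|_n$, the vector $w(u)$ must nearly vanish wherever $\lambda_i\gg\tau$. After whitening, this gives about $nV$ equations $Z_{0:k}^\top u/n=-\bar u\beta$, with $\|\beta\|^2\approx D$. By Gordon's inequality, they can be solved in a convex set when that set contains a point with
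$$\langle g,u\rangle_n>\big(V\|u\|_n^2+D\bar u^2\big)^{1/2},$$
where $g$ is an independent standard Gaussian vector.

The signal is $\mu^\top w\approx\tau N\bar u$. By Proposition 2, the training predictions divided by $\ell$ are then $m\approx u+(\tau N/\ell)\bar u\mathbf 1$. In terms of $m$ the inequality becomes
$$\langle g,m\rangle_n>\big(V\operatorname{sd}(m)^2+\sigma^2\bar m^2\big)^{1/2}.$$
Optimizing over all $m$ with the required signs gives the condition $V<\kappa(\sigma)$.

For the lower bound we correct such a vector so that it interpolates exactly. We then show that every feasible point of (4) with no larger norm is accurate. For the upper bound we show that $\|w(u)\|_\Sigma\gtrsim\tau\|u\|_n$ for all interpolators once $V>\kappa(\sigma)$.

## 5 Detailed comparison with previous results

For $\Sigma=I_p$ and $p\gg n$, both theorems apply at values $\tau\asymp\sqrt{p/n}$. They give
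$$\rho^*\asymp\min\big\{\|\mu\|^2\sqrt{n/p},\ \|\mu\|,\ \sqrt{p/n}\big\}$$
whenever the right side is large. This is the order obtained for MNI by Tsigler et al. (2025) and for the maximum margin classifier by Hashimoto et al. (2025), in the regimes they consider. Theorem 5 shows that no interpolator in the span does better there.

With spikes the picture changes. For large $\mu$, the noisy bound of Tsigler et al. (2025) is of order $V(\ell)^{-1/2}$. Take the bi-level covariance with $k=\lceil\sqrt n\rceil$ and $p\ge n^2$. Their bound is then of order $n^{1/4}$, however large $p$ is. Our theorems give $\rho^*\asymp\sqrt{p/n}$ for large $\mu$, as if there were no spikes. Their results cover non-Gaussian data, which ours do not.

## 6 Conclusions and further directions

For noisy Gaussian mixtures, benign overfitting needs a tail of high effective rank, whichever rule is used. The restriction to $o(n)$ spikes belongs to the standard estimators. The restriction imposed by the problem itself is $V<\kappa(\sigma)$.

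We do not decide the critical case $V=\kappa(\sigma)$, and we do not treat convergence to a positive clean Bayes error. For $\eta$ that is not small, our rule searches over sign vectors. Davis et al. (2021) give evidence that the analogous search without labels is computationally hard, so efficient rules may have a lower threshold. It is also open whether $\kappa$ is universal beyond Gaussian data.

## A General probabilistic results

Multiplying $x_i,\hat y_i,u_i,y_i'$ by $y_i$ changes neither $\mathcal W$ nor the output of our rule. In all proofs we therefore take $y=\mathbf 1$ and $\hat y=s$, so that $w(u)=\bar u\mu+Q^\top u/n$. Write
$$\mathcal O:=\{m\in\mathbb R^n:s_im_i\ge0\text{ for all }i\}.$$
W.h.p. the number of flipped labels lies in $[\eta n/2,2\eta n]$, and $\bar s\ge1/2-\eta$.

We use three known facts about a standard Gaussian matrix $Z$.

**(F1)** (Tsigler and Bartlett, 2023, Lemma 16.) If $Z$ has $n$ rows and $\Gamma\succeq0$ is fixed, then w.h.p.
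$$\|Z\Gamma Z^\top-\operatorname{tr}(\Gamma)I\|\le C(n\|\Gamma\|+\sqrt n\|\Gamma\|_F).$$

**(F2)** Let $Z$ be $a\times b$ with $a\ge b$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt b+x$ of $\sqrt a$ (Davidson and Szarek, 2001). If $a-b\ge4$ and $0<x\le1$, then (Halko et al., 2011, Proposition 10.4)
$$\mathbb P\Big(s_{\min}(Z)\le\frac{x(a-b+1)}{e\sqrt a}\Big)\le x^{a-b+1}.$$

**(F3)** (Gordon's inequality, as in Thrampoulidis et al., 2015, Theorem 3.) Let $\mathcal U,\mathcal V$ be compact, let $\psi$ be continuous, and let $g,\xi$ be independent standard Gaussian vectors. Then for every $x$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\,[u^\top Zv+\psi(u,v)]<x\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\,[\|v\|g^\top u+\|u\|\xi^\top v+\psi(u,v)]\le x\Big).$$
We always apply (F3) conditionally on $s$.

**Lemma 10.** Fix $\delta>0$ and let $g\sim\mathcal N(0,I_n)$ be independent of $s$. W.h.p., with constants that also depend on $\delta$, both of the following hold.

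1. For every $m\in\mathcal O$ there is an admissible $M$ with $\|M\|_{L^2}\le\|m\|_n$ and
$$|\mathbb EM-\bar m|+|\mathbb EGM-\langle g,m\rangle_n|\le\delta\|m\|_n .$$
2. For every admissible $M$ there is $m\in\mathcal O$ with $\|m\|_n\le\|M\|_{L^2}$ and the same left side at most $\delta\|M\|_{L^2}$.

*Proof.* Let $J$ be uniform on $\{1,\dots,n\}$. By Hoeffding's inequality, the fraction of flips is w.h.p. within any fixed distance of $\eta$. In each of the two groups of indices, consider the quadratic Wasserstein distance between the empirical law of the $g_i$ and $\mathcal N(0,1)$. It has vanishing expectation and is $O(n^{-1/2})$-Lipschitz in $g$, so w.h.p. it is below any fixed level. Hence w.h.p. we can couple $J$ with $(G,S)$ so that
$$\|G-g_J\|_{L^2}\le\delta/4,\qquad\|(1+|G|)\mathbf 1_{S\ne s_J}\|_{L^2}\le\delta/4 .$$
For part 1 take $M=\mathbb E[m_J\mathbf 1_{S=s_J}\mid G,S]$. For part 2 take $m_i=\mathbb E[M\mathbf 1_{S=s_J}\mid J=i]$. The signs are correct by construction. The norm bounds follow from Jensen's inequality, and the other bounds from Cauchy–Schwarz. ∎

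## B Proof of Lemma 3

An admissible $M$ is non-positive on $\{S=-1\}$ and non-negative on $\{S=1\}$. On one of these events $|M-\mathbb EM|\ge|\mathbb EM|$, so $\operatorname{Var}M\ge\eta(\mathbb EM)^2$. It follows that $\kappa$ is $\eta^{-1}$-Lipschitz in $\sigma^2$. It is clearly non-increasing.

The function minimized in the definition of $h$ is $f(c)=\mathbb E(S(G-c))_+^2$. It is convex and coercive, with $f(0)=1/2$ and $f'(0)<0$. So its minimizer $c_*$ is positive and $h<1/2$.

Put $M_0=S(S(G-c_*))_+$. Since $f'(c_*)=0$, we have $\mathbb EM_0=0$ and $\mathbb EGM_0=\mathbb EM_0^2=h$. Therefore $\kappa\ge h$. Every admissible $M$ satisfies $(G-c_*)M\le M_0M$, so
$$\mathbb EGM\le\sqrt{h\operatorname{Var}M}+c_*\mathbb EM .$$
Thus no $M$ with $\mathbb EM<0$ does better in (3) than $M_0$. Also, a non-negative value in (3) requires $\sigma|\mathbb EM|\le\sqrt{\operatorname{Var}M}$. Hence $\kappa(\sigma)\le(\sqrt h+c_*/\sigma)^2$, and $\kappa(\infty)=h$.

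Let $M_0'$ be $M_0$ with $G$ replaced by $-G$, and put $M_1=S(S(G+c_*))_+=G+c_*+M_0'$. Then $\mathbb EM_1=c_*$ and $\mathbb EGM_1=\operatorname{Var}M_1=1-h$. For admissible $M$ we have $M_0'M\ge0$, so
$$\mathbb EGM\le\mathbb E(M_1-c_*)M\le\sqrt{(1-h)\operatorname{Var}M}.$$
This gives $\kappa(0)=1-h$.

Next, $(\mathbb EGM)_+^2\le\mathbb EM^2/2$, with equality for $M=S(SG)_+$. At $\sigma=\sqrt\gamma$ the ratio in (3) equals
$$\gamma+\frac{(\mathbb EGM)_+^2-\gamma\,\mathbb EM^2}{\operatorname{Var}M}.$$
This proves the last claim of part 1.

For admissible $M\neq0$, the ratio $\mathbb EM/\|M\|_{L^2}$ lies in $[-\sqrt\eta,\sqrt{1-\eta}]$. At the endpoints $M$ depends only on $S$, so $\mathbb EGM=0$. Otherwise, by continuity in $c$, some $M'=aS(S(G+c))_+$ with $a>0$ has the same first two moments as $M$. Since $M'$ is the admissible function closest to $a(G+c)$, we get $\mathbb EGM'\ge\mathbb EGM$. This completes part 2.

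For part 3, the inequality $D\le N$ and the monotonicity of $V$, $D$, $\tau N$ and $\tau^2V$ hold term by term. Hence $\sigma$ decreases in $\tau$. Also $V(\ell)\le2+n^{-1}\sum_{i>2n}\lambda_i/\ell=3$. Finally, $V\to p/n>2$ as $\tau\to0$, and $V-\kappa(\sigma)\to h-1<-1/2$ as $\tau\to\infty$. ∎

## C Algebraic decompositions

Let $F_k$ be the span of $\mu$ and the first $k$ eigenvectors of $\Sigma$. This subspace is suggested, but not used, by Tsigler et al. (2025, Section 1.5). Write $w^\circ$ for the orthogonal projection of $w$ onto $F_k$, and put
$$\theta_k:=\lambda_{k+1}+\Big(\frac1n\sum_{i>k}\lambda_i^2\Big)^{1/2}.$$

**Lemma 11.** Fix $k\le2n$. W.h.p., for all $u$ and $w=w(u)$,
$$\|w-w^\circ\|_\Sigma+\|Ku-\ell u-(\mu^\top w)\mathbf 1-Qw^\circ\|_n\le C\theta_k\|u\|_n,\qquad\|Qw^\circ\|_n\le C\|w^\circ\|_\Sigma .$$
If $k+1<n$, then also $|\hat\ell-\ell|\le C\theta_k$.

*Proof.* Let $P$ be the projector onto $F_k^\perp$ and put $\Gamma=\Sigma^{1/2}P\Sigma^{1/2}$. By interlacing,
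$$\|\Gamma\|\le\lambda_{k+1},\qquad\|\Gamma\|_F^2\le\sum_{i>k}\lambda_i^2,\qquad|\operatorname{tr}\Gamma-n\ell|\le2n\lambda_{k+1}.$$
Since $XP=QP$, we have
$$K=X(I-P)X^\top/n+Z\Gamma Z^\top/n .$$
By (F1), the second term is within $C\theta_k$ of $\ell I$. The first term maps $u$ to $Xw^\circ=(\mu^\top w)\mathbf 1+Qw^\circ$. It is positive semidefinite of rank at most $k+1$, which gives the bound on $\hat\ell$.

Next, $\|w-w^\circ\|_\Sigma^2=u^\top Z\Gamma^2Z^\top u/n^2\le C\theta_k^2\|u\|_n^2$ by (F1). In a $\Sigma$-orthonormal basis of $F_k$, the restriction of $Q$ is a standard Gaussian matrix with at most $2n+1$ columns. So (F2) bounds $\|Qw^\circ\|_n$. ∎

*Proof of Proposition 2.* By Lemma 11 with $k=2n$, it is enough to show that $\|w(u)\|_\Sigma\ge c\,\theta_{2n}\|u\|_n$ for all $u$. Let $\Pi$ be the projector orthogonal to $\Sigma^{1/2}\mu$. Then
$$n^2\|w(u)\|_\Sigma^2\ge\|\Pi\Sigma Z^\top u\|^2=\sum_ib_i(z_i^\top u)^2 .$$
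Here the $z_i$ are independent standard Gaussian vectors, and $b_i\in[\lambda_{i+1}^2,\lambda_i^2]$ are the eigenvalues of $\Sigma\Pi\Sigma$, with $\lambda_{p+1}:=0$.

By (F2), the terms with $i\le2n$ sum to at least $cn\lambda_{2n+1}^2\|u\|^2$. By (F1), the other terms sum to at least $(\frac12\sum_{i>2n}\lambda_i^2-Cn\lambda_{2n+1}^2)\|u\|^2$. Each of the two sums is non-negative, and a suitable convex combination of the bounds gives the claim. ∎

**Lemma 12.** Fix $\tau>0$. W.h.p., for all $u$ with $\|u\|_n=1$ and $w=w(u)$,
$$|\mu^\top w-\tau N\bar u|\le\sqrt D\,(\|w\|_\Sigma+2\tau),\qquad|\bar u|\sqrt D\le\|w\|_\Sigma/\tau+2 .$$

*Proof.* For a fixed $v$ we have $v^\top w=\bar u\,v^\top\mu+\langle Qv,u\rangle_n$, and w.h.p. $\|Qv\|_n\le2\|v\|_\Sigma$.

For the first bound take $v=(\Sigma+\tau I)^{-1}\mu$. Then $\mu^\top w=v^\top\Sigma w+\tau v^\top w$, $v^\top\mu=N$ and $\|v\|_\Sigma^2=D$.

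For the second take $v=\Sigma(\Sigma+\tau I)^{-2}\mu$. Then $v^\top\mu=D$, $\|v\|_\Sigma\le\sqrt D$ and $\|v\|_{\Sigma^{-1}}\le\sqrt D/\tau$. ∎

## D Proof of the main lower bound

### D.1 Existence of good coefficients

Let $\delta\in(0,1)$ be small. It will depend only on $\eta$ and $\varepsilon$. Until it is fixed, the constants $C$ in the inequalities do not depend on it.

Let $k$ be the number of eigenvalues larger than $\tau/\delta$, and put
$$B^2:=\sum_{i\le k}\mu_i^2/\lambda_i,\qquad A:=\tau B^2+\|\mu_{k:\infty}\|^2 .$$
Comparing the sums term by term and using $V\le1-h-\varepsilon$, we obtain
$$k\le(1+\delta)^2nV\le(1-\varepsilon)n,\quad\theta_k\le\frac{3\tau}\delta,\quad B\le(1+\delta)\sqrt D,\quad\|\mu_{k:\infty}\|_\Sigma\le\frac{2\tau\sqrt D}{\delta},\quad A\ge\tau N.\tag{5}$$

We look for $u$ such that
$$w(u)_{0:k}=\tau\bar u\,\Sigma_{0:k}^{-1}\mu_{0:k},\qquad u^\top Q_{k:\infty}\mu_{k:\infty}=0 .\tag{6}$$
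These equations follow from $\tilde Z^\top u/n+\bar u\beta=0$, where
$$\tilde Z=\big[Z_{0:k},\ Q_{k:\infty}\mu_{k:\infty}/\|\mu_{k:\infty}\|_\Sigma\big],\qquad\beta_i=(1-\tau/\lambda_i)\mu_i/\sqrt{\lambda_i}\ \ (i\le k),\qquad\beta_{k+1}=0 .$$
If $\mu_{k:\infty}=0$, the last column is taken to be column $k+1$ of $Z$. The matrix $\tilde Z$ is standard Gaussian, and $\|\beta\|\le B$.

Use the linear bijection $m=u+(A/\ell)\bar u\mathbf 1$, and put $\sigma':=\sqrt{V+D}/(1+A/\ell)\le\sigma$. Then
$$\operatorname{sd}(m)=\operatorname{sd}(u),\qquad V\|u\|_n^2+D\bar u^2=V\operatorname{sd}(m)^2+\sigma'^2\bar m^2.\tag{7}$$
Since $\kappa(\sigma')\ge V+\varepsilon$, Lemma 3 gives an admissible $M$ with $\operatorname{Var}M=1$, $\mathbb EM\ge0$ and
$$1\ge(\mathbb EGM)_+^2\ge V+\sigma'^2(\mathbb EM)^2+\varepsilon/2.\tag{8}$$
Put $b:=\mathbb EM+\delta/(1+\sigma')$. By (8) and Lemma 3, $\delta\le(1+\sigma')b\le C$. Define
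$$\mathcal U:=\{u:\ m\in\mathcal O,\ \bar m=b,\ \operatorname{sd}(m)\le2\}.$$
This set is compact and convex, and it depends only on $s$. On it, $\|u\|_n+|\bar u|\sqrt D\le C$.

Let $g\in\mathbb R^n$ and $\xi\in\mathbb R^{k+1}$ be standard Gaussian. By part 2 of Lemma 10, w.h.p. there is $m\in\mathcal O$ with
$$|\bar m-b|\le C\delta,\qquad\operatorname{sd}(m)^2\le1+C\delta,\qquad\langle g,m\rangle_n\ge\mathbb EGM-C\delta .$$
Add an $O(\delta)$ constant on the clean coordinates, or subtract one on the flipped coordinates, to make $\bar m=b$. This preserves these properties. The corresponding $u$ lies in $\mathcal U$. Since $|\bar g|\le\delta$ w.h.p., it has $\langle g,u\rangle_n\ge\mathbb EGM-C\delta$.

W.h.p. also $\|\xi\|^2/n\le V+C\delta$ and $|\beta^\top\xi|\le\delta\sqrt n\|\beta\|$. By (5), (7) and (8),
$$\big\|\bar u\beta+\|u\|_n\xi/\sqrt n\big\|^2\le V\|u\|_n^2+D\bar u^2+C\delta\le(\mathbb EGM)^2-\varepsilon/2+C\delta .$$
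Fix $\delta$ so small that the norm on the left is less than $\langle g,u\rangle_n$. Then w.h.p.
$$\min_{\|v\|=1}\max_{u\in\mathcal U}\ \Big[\langle g,u\rangle_n+v^\top\big(\bar u\beta+\|u\|_n\xi/\sqrt n\big)\Big]>0 .$$
By (F3) applied to $\tilde Z^\top$, w.h.p. $\min_{\|v\|=1}\max_{u\in\mathcal U}v^\top(\tilde Z^\top u/n+\bar u\beta)\ge0$. A compact convex set with a non-negative support function contains the origin. Hence some $u\in\mathcal U$ satisfies (6).

For this $u$,
$$t:=\mu^\top w(u)=A\bar u=\frac{Ab}{1+A/\ell}\ge\frac{\delta A}{1+A/\ell+\sqrt{V+D}}\ge\frac{\delta\tau R}2 .$$
By (5) and (F1),
$$\|w(u)\|_\Sigma\le\tau\bar uB+\bar u\|\mu_{k:\infty}\|_\Sigma+C\theta_k\|u\|_n\le C\tau .$$
Therefore $u_0:=u/t$ satisfies
$$\mu^\top w(u_0)=1,\qquad\|w(u_0)\|_\Sigma+\tau\|u_0\|_n\le C/R,\qquad\mathbf 1+\ell u_0=\ell m/t\in\mathcal O.\tag{9}$$

### D.2 Feasibility

By Lemma 11 and (5), $|\hat\ell-\ell|\le C\tau$. Since $\ell\ge\tau R$ and $R$ is large, $\hat\ell\ge\tau$. Put $\zeta:=Ku_0-\mathbf 1-\ell u_0$. Proposition 2 and (9) give
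$$\|\zeta\|_n\le C/R,\qquad\|Hu_0-\mathbf 1\|_n\le C/R.\tag{10}$$
Let $u_1:=u_0+K^{-1}(s/r-\zeta)$. Then $Ku_1=\mathbf 1+\ell u_0+s/r$, so $s_i(Ku_1)_i\ge1/r$ for all $i$. We have $\|HK^{-1}\|\le1$ and $\|K^{-1}\|\le1/\tau$, and $R/r$ is large. Hence
$$\|Hu_1-\mathbf 1\|_n\le2/r,\qquad\tau\|u_1\|_n\le2/r .$$
Thus $(u_1,y')$ is feasible for (4) whenever $y'\in\mathcal Y$ and $\|y'-\mathbf 1\|_n\le1/r$. Indeed, such a $y'$ has $\langle y',s\rangle_n\ge\bar s-1/r\ge0$. If the list contains such a vector, every minimizer has $\tau\|\hat u\|_n\le2/r$.

### D.3 Accuracy

Let $(\hat u,y')$ be a minimizer and put $t=\mu^\top\hat w$. The last constraint in (4) gives $\hat w\in\mathcal W$. By Lemma 11,
$$\|t\mathbf 1+Q\hat w^\circ-y'\|_n\le C/r.\tag{11}$$

For each sign vector $y'$, fix an $(n-2)$-dimensional subspace orthogonal to $\mathbf 1$ and $y'$. Restrict $Q$ to $F_k$, use a $\Sigma$-orthonormal basis, and project onto that subspace. The result is a standard Gaussian matrix with $n-2$ rows and at most $(1-\varepsilon)n+1$ columns. By (F2) with $x=4^{-2/\varepsilon}$, its smallest singular value is at least $c\sqrt n$, except with probability $4^{-n}$. A union bound covers all $2^n$ sign vectors.

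Projecting (11) now gives $\|\hat w^\circ\|_\Sigma\le C/r$. By Lemma 11, $\|\hat w\|_\Sigma\le C/r$ and $\|t\mathbf 1-y'\|_n\le C/r$. The latter implies
$$\big||t|-1\big|\le C/r,\qquad t\bar s\ge\langle y',s\rangle_n-C/r\ge-C/r .$$
Since $\bar s\ge1/2-\eta$ and $r$ is large, $t\ge1/2$. Hence $\rho(\hat w)\ge r/C$.

### D.4 The short list

It remains to show that the short list contains a vector within $1/r$ of $\mathbf 1$. The argument is $\ell_1$ decoding in the style of Candès and Tao (2005). We first prove a Kashin-type inequality: w.h.p.
$$\|f\|_1/n\ge c_\varepsilon\|f\|_n\quad\text{for all }f\in L:=\operatorname{span}(\mathbf 1)+QF_k,\tag{12}$$
where $c_\varepsilon>0$ depends only on $\varepsilon$.

The space $L$ is the image of $W=[\mathbf 1,Z']$, where $Z'$ is standard Gaussian with at most $(1-\varepsilon)n+1$ columns. W.h.p. $\|W\|\le4\sqrt n$. For a unit vector $x$, the entries of $Wx$ are i.i.d. $\mathcal N(a,1-a^2)$ for some $|a|\le1$. Their density on $[-1/2,1/2]$ is bounded by an absolute constant. Hence $\mathbb Ee^{-|(Wx)_1|/z}\le C_0z$ for all $z>0$, with $C_0$ absolute, and
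$$\mathbb P(\|Wx\|_1\le2zn)\le(e^2C_0z)^n .$$
Take a union bound over a $(z/4)$-net of size at most $(12/z)^{(1-\varepsilon)n+2}$, with $z=z(\varepsilon)$ small. This gives $\|Wx\|_1\ge zn$ for all unit $x$, which proves (12).

Let $q\le2\eta n$ be the number of flips. By (10), $u_0$ satisfies the constraint with $j=\lceil2q+Cn/R\rceil\le n$. So $\tau\|u^{(j)}\|_n\le C/R$. By Lemma 11, the vector $v:=Hu^{(j)}-\mathbf 1$ is within $C/R$ of $L$ in $\|\cdot\|_n$. Splitting the coordinates into clean and flipped ones, we get
$$j\ge\|v+\mathbf 1-s\|_1\ge2q+\|v\|_1-2\sqrt{2\eta}\,n\|v\|_n .$$
If $2\sqrt{2\eta}\le c_\varepsilon/2$, then (12) yields $\|v\|_n\le C(1/R+1/n)$.

The number of wrong signs in $Hu^{(j)}$ is therefore at most $n\|v\|_n^2\le C(n/R^2+1/n)$. It is an integer and $n$ is large, so it is at most $Cn/R^2$. Thus $\|\operatorname{sign}(Hu^{(j)})-\mathbf 1\|_n\le C/R\le1/r$. This completes the proof of Theorem 4. ∎

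## E Proof of the main upper bound

If $\tau>\ell$, replace $\tau$ by $\ell$. The hypothesis is preserved by Lemma 3, and $R(\ell)\le1$. So assume $\tau\le\ell$.

Choose $\sigma_0=\sigma_0(\eta,\varepsilon)$ with $\kappa(\sigma_0)\le h+\varepsilon/2$. Put $\tilde\sigma:=\min(\sigma,\sigma_0)$ and $\tilde\kappa:=\kappa(\tilde\sigma)$. Then $V\ge\tilde\kappa+\varepsilon/2$.

Consider $w=w(u)\in\mathcal W$ with $\|u\|_n=1$ and $t:=\mu^\top w>0$, and write $\omega:=\|w\|_\Sigma$. We show that, for a small $\delta=\delta(\eta,\varepsilon)$, w.h.p. every such $w$ has $\omega>\delta\tau$. As before, the constants in the inequalities do not depend on $\delta$ until it is fixed.

### E.1 Reduction to a fixed set

Suppose that $\omega\le\delta\tau$. Put $m:=Ku/\ell\in\mathcal O$ and $a:=t/\ell$. Proposition 2 and (2) give
$$0\le a\le C,\qquad\|m-u-a\mathbf 1\|_n\le C\delta.\tag{13}$$
Apply Lemma 12 at the level $\delta\tau$. Since $D(\delta\tau)\le N(\delta\tau)\le N/\delta$, we get $t\le\tau N|\bar u|+3\tau\sqrt{\delta N}$. Hence
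$$|\bar m|\le(1+\tau N/\ell)|\bar u|+3\sqrt\delta\,\tau\sqrt N/\ell+C\delta .$$
If $\tau\sqrt N\le\ell$, then $\tilde\sigma\tau\sqrt N/\ell\le\sigma_0$. Otherwise, by Lemma 3,
$$\tilde\sigma\tau\sqrt N/\ell\le\sqrt{(V+D)/N}\le\sqrt{\tau^2V/\ell^2+1}\le2 .$$
In both cases,
$$\tilde\sigma|\bar m|\le\sqrt{V+D}\,|\bar u|+C\sqrt\delta.\tag{14}$$
Let $\mathcal U$ be the set of all $u$ with $\|u\|_n=1$ for which some $m\in\mathcal O$ and $a$ satisfy (13) and (14). It is compact and depends only on $s$. If it is empty, the claim $\omega>\delta\tau$ already follows.

### E.2 Denominator

Put $T:=\Sigma(\Sigma+\tau I)^{-1}$ and $\beta:=\Sigma^{1/2}(\Sigma+\tau I)^{-1}\mu$. Then $\|T\|\le1$, $\|T\|_F^2=nV$ and $\|\beta\|^2=D$. Moreover,
$$\omega/\tau\ge\|\Sigma^{1/2}(\Sigma+\tau I)^{-1}w\|=\|\bar u\beta+TZ^\top u/n\|=\max_{\|v\|\le1}\big[u^\top ZTv/n+\bar u\beta^\top v\big].\tag{15}$$
Apply (F3) to the minimum of the right side over $\mathcal U$, with $Tv$ as the second variable and $-g$ in place of $g$. The auxiliary value is at least
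$$\min_{u\in\mathcal U}\big[\|\bar u\beta+T\xi/\sqrt n\|-(\langle g,u\rangle_n)_+\big].$$
W.h.p. $\|T\xi\|/\sqrt n\ge\sqrt V-\delta$, and the component of $T\xi/\sqrt n$ along $\beta$ has length at most $\delta$. The first term is then at least $\sqrt{V+D\bar u^2}-3\delta$.

We claim that w.h.p., for all $u\in\mathcal U$,
$$\sqrt{V+D\bar u^2}-(\langle g,u\rangle_n)_+\ge c_0-C\sqrt\delta,\tag{16}$$
where $c_0=c_0(\eta,\varepsilon)>0$. We may assume $\|g\|_n\le2$ and $|\bar g|\le\delta$.

If $\operatorname{sd}(u)\le\sqrt\varepsilon/4$, then $\langle g,u\rangle_n\le\sqrt\varepsilon/2+\delta$, while $V\ge\varepsilon$. So (16) holds.

Suppose that $\operatorname{sd}(u)>\sqrt\varepsilon/4$. By (13), $\|m\|_n\le C$. Then (13), part 1 of Lemma 10 and the definition (3) give
$$\langle g,u\rangle_n\le\langle g,m\rangle_n+C\delta\le\big(\tilde\kappa\operatorname{sd}(u)^2+\tilde\sigma^2\bar m^2\big)^{1/2}+C\sqrt\delta .$$
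On the other hand, $V+D\bar u^2=V\operatorname{sd}(u)^2+(V+D)\bar u^2$. By (14),
$$\sqrt{V+D\bar u^2}\ge\big((\tilde\kappa+\varepsilon/2)\operatorname{sd}(u)^2+\tilde\sigma^2\bar m^2\big)^{1/2}-C\sqrt\delta .$$
The two expressions in parentheses are at most $C$ and differ by at least $\varepsilon^2/32$. This proves (16).

Fix $\delta<c_0/2$ so small that the auxiliary value exceeds $c_0/2$ w.h.p. By (F3) and (15), w.h.p. $\omega/\tau\ge c_0/2>\delta$ on all of $\mathcal U$. This contradicts $\omega\le\delta\tau$.

### E.3 The ratio

We now have $\tau\le C\omega$. By Lemma 12 and $|\bar u|\le1$, we get $|\bar u|(1+\sqrt D)\le C\omega/\tau$. The same lemma then gives
$$\frac t\omega\le C\Big(\frac N{1+\sqrt D}+\sqrt D\Big)\le C\Big(1+\frac N{1+\sqrt D}\Big),$$
where the last step uses $D\le N$. By (2), also $t/\omega\le C(1+\ell/\tau)$. Since $1/R=(1+\sqrt D)/N+\tau/\ell$, we conclude that $\rho^*\le C(1+R)$.

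### E.4 Arbitrary rules

Let $\mathcal A$ be a rule and let $O$ be an independent Haar orthogonal matrix. Put $\tilde w:=O^\top\mathcal A(XO^\top,\hat y)$. On the original problem, $\tilde w$ has the same training predictions and the same $\rho$ as the output of $\mathcal A$ has on the rotated problem.

Let $U$ be the reflection that fixes the row span of $X$ and negates its orthogonal complement. Given $(X,\hat y)$, replacing $O$ by $OU$ preserves its law and the input $XO^\top$, and it turns $\tilde w$ into $U\tilde w$. So these two vectors have the same conditional law.

They cannot both interpolate with $\rho>\rho^*_+$. If they did, their average would lie in $\mathcal W$ and would have $\rho>\rho^*$, by the triangle inequality. Hence $\tilde w$ has this property with conditional probability at most $1/2$. Averaging over the data and choosing a suitable $O$ proves the second claim of Theorem 5. ∎

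## F Proofs of the corollaries and of Proposition 9

*Proof of Corollary 6.* Since $D\le N$, we have $R(\tau_n)\to\infty$ if and only if $N(\tau_n)\to\infty$ and $\tau_n/\ell\to0$. Sufficiency follows from Theorem 4 with $r=R(\tau_n)/C$, because the rule commutes with rotations.

For necessity, Theorem 5 shows that $R(\tau_\varepsilon)\to\infty$ for every fixed $\varepsilon$. Hence $R(\tau_{\varepsilon_n})\to\infty$ for some sequence $\varepsilon_n\to0$. ∎

*Proof of Corollary 7.* For necessity, take $\tau_n$ from Corollary 6, so that $V(\tau_n)\le1-h+o(1)$. Since $V\ge(k/n)\lambda_k^2/(\lambda_k+\tau_n)^2$, we get $\lambda_k\le C\tau_n$. Then $\sum_{i>k}\lambda_i^2\le Cn\tau_n^2$. Thus $\theta_k=o(\ell)$, while $\sum_{i>k}\lambda_i\ge n\ell$. This is (1).

Conversely, (1) and $\sum_{i>k}\lambda_i\le n\ell+2n\lambda_{k+1}$ give $\theta_k=o(\ell)$. Choose $\tau_n=o(\ell)$ with $\theta_k+\ell/\sqrt{N(\ell)}=o(\tau_n)$. Then
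$$N(\tau_n)\ge N(\ell)\to\infty,\qquad V(\tau_n)\le k/n+o(1),\qquad\sigma(\tau_n)\le\frac{2\ell}{\tau_n\sqrt{N(\ell)}}\to0 .$$
Corollary 6 applies because $\kappa(0)=1-h$. ∎

*Proof of Corollary 8.* Here $\ell\sim p/n$. Every sequence $\tau_n=o(\ell)$ satisfies
$$\liminf V\ge\gamma,\qquad\liminf D\ge B^2,\qquad\limsup\tau_nN/\ell\le\nu .$$
Since $\kappa$ is continuous and non-increasing, Corollary 6 gives the negative claim.

For the positive claim, choose $\tau_n$ with $\sqrt\ell=o(\tau_n)$ and $\tau_n=o(\min\{\ell,\|\mu_{k:\infty}\|^2\})$. Then $N\to\infty$, $V\to\gamma$, $\tau_nN/\ell\to\nu$ and $D=B^2+o(1+\tau_nN/\ell)$. So $\sigma\to\sqrt{\gamma+B^2}/(1+\nu)$, and Corollary 6 applies. ∎

*Proof of Proposition 9.* Almost surely $X$ has full row rank. The optimality conditions give $w=w(u)$ with $-s_iu_i/n\in\partial\varphi(s_i(Ku)_i)$. Put $t=\mu^\top w$ and $\omega=\|w\|_\Sigma$. By Proposition 2, $Ku=t\mathbf 1+\ell u+\zeta$ with $\|\zeta\|_n\le C\omega$. Therefore
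$$\ell s_iu_i=(\operatorname{prox}_{n\ell\varphi}-\operatorname{Id})\big(s_i(t+\zeta_i)\big).$$
The map on the right is 1-Lipschitz. Setting $\zeta=0$ in it gives $u'\in\operatorname{span}(\mathbf 1,s)$ with $\|u-u'\|_n\le C\omega/\ell$.

Take $T$ and $\beta$ as in (15) with $\tau=\ell$, and let $\Pi$ be the projector orthogonal to $\beta$. Then $\|\Pi T\|\le1$ and $\varepsilon n-1\le\|\Pi T\|_F^2\le3n$. By (F1), w.h.p. $\|\Pi TZ^\top\|\le C\sqrt n$.

The plane $\operatorname{span}(\mathbf 1,s)$ is independent of $Z$. By Bernstein's inequality, the $2\times2$ Gram matrix of $\Pi TZ^\top$ on this plane is w.h.p. within $\varepsilon n/2$ of $\|\Pi T\|_F^2I$. So $\|\Pi TZ^\top u'/n\|\ge\frac12\sqrt\varepsilon\|u'\|_n$. By (15),
$$\omega/\ell\ge\|\Pi TZ^\top u/n\|\ge\tfrac12\sqrt\varepsilon\,\|u\|_n-C\omega/\ell .$$
Thus $\ell\|u\|_n\le C\omega$, and (2) gives $t\le C\omega$. ∎
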